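# Effects of Feedback in a Mean-Field Population of Priority Queues: Self-Organized Criticality and the Exponents 1/4 and 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxation of social activity after a shock is often fitted by a branching process with a branching ratio close to one and with waiting times of tail $\sim 1/t^\alpha$, where $\alpha\approx0.3$–$0.4$. Both properties are inputs of that description. We study a mean-field model in which both the branching ratio and the exponent are outputs. Each incoming task triggers on average $m>1$ requests to other people. A request takes no time to answer but must wait for its turn, and each answer returns as a new task. Individual capacities have a bounded, continuous, positive density, and task sizes and numbers of requests have finite fourth moments. We prove that stationary states exist for every rate $\lambda\in(0,1]$ of spontaneous tasks and that their branching ratio is $1-O(\lambda)$. In each of them, the survival distribution of waiting times exceeds its plateau by an amount of order $1/t^{\alpha}$ for $t\le\lambda^{-1/\alpha}$, uniformly in $\lambda$. The exponent is $\alpha=1/4$ for service by priority, with or without procrastination. It is $\alpha=1/3$ when requests enter last-in-first-out stacks in proportion to the incoming work. The classical exponents $1/2$ and $1$ reappear at longer times. No power law is assumed anywhere. Uniqueness and stability of the stationary states are left open.

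## I. INTRODUCTION

The time that people take to react to a message is broadly distributed, and its survival function is often close to a power law $1/t^\alpha$ [1,2]. Reactions also provoke further reactions. In a critical branching process with such waiting times, activity relaxes as $1/t^{1-\alpha}$ after an external shock and as $1/t^{1-2\alpha}$ after a spontaneous burst [3]. This picture describes book sales with $\alpha\approx0.3$ [4] and video views with $\alpha=0.4\pm0.1$ [5]. It does not say why the branching should be critical, nor where the value of $\alpha$ comes from.

Queuing theory addresses the second question. For a saturated queue with random priorities [1,6], Grinstein and Linsker [7] obtained
$$\mathrm{pdf}(t)\sim 1/t^{3/2},\qquad\text{that is,}\quad\alpha=1/2 .$$
Saichev and Sornette [8] asked what moves $\alpha$ away from this value. They showed that a diversity of time deficits gives $\alpha=1$ in the regular case and any $\alpha>1/2$ in singular cases. They also showed that a positive deficit leaves some tasks undone forever, and that procrastination slows the decay over an intermediate range without changing the tail exponent. None of these mechanisms gives a tail with $\alpha<1/2$. Other exponents have been obtained from heavy-tailed input [9], or from joint tasks on lists of fixed length [10], and then depend on the input exponent or on the length of the list. Proximity to saturation has been attributed to individual optimization [11]. Gleeson et al. [12] showed that competition for attention can make cascades critical, with a distribution of memory times supplied from outside.

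Here we require the two descriptions to agree. The delays of the branching process are the waiting times of the queues, and the input of the queues is the branching process.

A heuristic argument indicates the outcome. A critical branching flow with $\alpha<1/2$ has Hurst exponent $H=1/2+\alpha$, as shown by Brémaud and Massoulié [13]. A centered walk with Hurst exponent $H$ stays positive up to time $t$ with probability about $t^{-(1-H)}$ [14,15]. Averaging over individuals turns this into $\alpha=p(1-H)$, where $p=1$ or $2$ depending on the service rule. The two relations are compatible only for
$$\alpha=\frac{p}{2p+2}=\frac14\ \text{ or }\ \frac13 .\tag{1}$$
This argument presupposes criticality, the existence of a solution and a power law. Our theorem establishes all three in the limit of weak driving.

Section II defines the mean-field model and states the theorem. Section III shows that the requests lost to overloaded individuals bring the branching ratio close to one. Section IV compares waiting times with load fluctuations, at every time scale and for an arbitrary shape of the memory kernel. Section V constructs stationary states and derives (1) from a maximum principle over time scales. Section VI discusses the scope of the result.

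## II. MODEL AND MAIN RESULT

### A. Formulation in terms of tasks and requests

Time is counted in days. An individual can do an amount $c$ of work per day. Across the population, $c$ has a bounded, continuous, strictly positive density $\psi$ on $(0,\infty)$.

Each day, an individual receives a Poisson number of spontaneous tasks, with mean $\lambda\in(0,1]$. Every task has a size $\eta>0$, and on receiving it the individual sends $\nu$ requests to other people. These variables are all independent, with
$$\mathbb E\eta=1,\qquad \mathbb E\nu=m>1,\qquad \mathbb E\eta^4+\mathbb E\nu^4<\infty .$$
A request takes no time to answer, but has to wait. If it is sent on day 1 and answered on day $\mathcal T\in\{1,2,\dots,\infty\}$, the answer becomes a new task of the sender on day $1+\mathcal T$.

In an infinite population, distinct requests reach distinct, independent recipients. We take this mean-field description as the definition of the model. It is specified by a *kernel* $\varphi=(\varphi_j)_{j\ge1}$, with $\varphi_j\ge0$ and branching ratio
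$$n=\sum_j\varphi_j=1-\varepsilon<1 .$$
Each request independently returns after $j$ days with probability $\varphi_j/m$, and otherwise never returns. Spontaneous tasks arrive on all days $k\in\mathbb Z$. Together with their descendants they form the *flow generated by* $\varphi$. For Poisson $\nu$, this is a discrete-time Hawkes process [16].

Let $A_k$ be the work arriving on day $k$. The sequence $(A_k)$ is stationary and ergodic, since it is built from independent, identically distributed families. It is independent of the individual's own capacity, and its mean is
$$\rho=\lambda/\varepsilon .$$

### B. The two service rules

**Priority rule ($p=1$).** Tasks carry independent uniform labels in $(0,1)$. A request has an independent rank $x\in(0,1]$, with an arbitrary fixed law, and must wait for all tasks with label below $x$. Let $A^x_k$ be the work of these tasks on day $k$. The corresponding backlog is
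$$W_k=\sup_{j\ge0}\big(A^x_k+\dots+A^x_{k-j+1}-cj\big).$$
Day $k$ is *free* if $W_k=0$. On each free day $k\ge1$, the recipient independently procrastinates with probability $z\in[0,1)$ and otherwise answers. The choice $x\equiv1$ gives the lowest-priority task of Ref. [8], now facing a stationary backlog. A uniform $x$ gives the random priorities of Refs. [1,7].

**Stack rule ($p=2$).** Each day's work is put on top of a stack, and up to $c$ units are then removed from the top. A request is inserted at a uniformly chosen point of the work reaching the population that day, so that active people are solicited more often. It is answered once everything above it has been cleared. Formally, let $y$ be the amount of the recipient's day-1 work lying below the request. The pair (flow, $y$) has law $\rho^{-1}\mathbf 1_{\{0<y<A_1\}}\,d\mathbb P\,dy$, and
$$\mathcal T=\min\{k\ge1:\ A_1+\dots+A_k-ck\le y\}.$$
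As in the first-passage problem of Ref. [8], the request starts behind a backlog of order one and is overtaken by all later work.

### C. Stationary states

For a given kernel, compute the law of $\mathcal T$ from the flow generated by that kernel, averaging over $c$ and $x$. Write
$$Q(t)=\Pr\{\mathcal T>t\},\qquad Q_\infty=\Pr\{\mathcal T=\infty\},\qquad F(t)=m\,[Q(t)-Q_\infty].$$
The kernel is a *stationary state* if it reproduces itself:
$$\varphi_j=m\Pr\{\mathcal T=j\},\qquad j\ge1.\tag{2}$$
Let $\sigma(t)^2=\mathrm{Var}(A_1+\dots+A_t)$. Let $U(t)$ be the mean number of tasks, on days $0,\dots,t-1$, in the family of a task received on day 0, that task included. Thus $U$ is the cumulative response to a shock.

Throughout, $t\ge1$ is an integer. Constants may depend on the rule, on $\psi$ and $z$, and on the laws of $\eta,\nu,x$. **They do not depend on $t$, on $\lambda$ or on the kernel.** The symbol $\asymp$ means that a ratio lies between two such positive constants.

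**Theorem.** *Under the assumptions above, let $\alpha=1/4$ for the priority rule and $\alpha=1/3$ for the stack rule.*

*(i) For every $\lambda\in(0,1]$ there is a stationary state. All stationary states have the same load $\rho$ and the same branching ratio, and $1-n\asymp\lambda$. As $\lambda\to0$, the load tends to a positive limit and $Q_\infty\to1-1/m$.*

*(ii) In every stationary state and for all $t\ge1$,*
$$Q(t)-Q_\infty\asymp\begin{cases}\min\{t^{-1/4},\ \lambda^{-1}t^{-1/2}\}&\text{(priority)},\\[1mm] \min\{t^{-1/3},\ \lambda^{-2}t^{-1}\}&\text{(stack)}.\end{cases}\tag{3}$$

*(iii) In every stationary state and for all $t\ge1$,*
$$U(t)\asymp\min\{t^\alpha,\lambda^{-1}\},\qquad \sigma(t)\asymp\sqrt t\,\min\{t^{\alpha},\lambda^{-1}\}.\tag{4}$$
*For the priority rule, moreover, $\Pr\{\mathcal T=t\}\asymp\min\{t^{-5/4},\lambda^{-1}t^{-3/2}\}$.*

All cross-overs occur at $t=\lambda^{-1/\alpha}$. Below this time, the load has Hurst exponent $3/4$ or $5/6$. By (3), the stationary kernels are relatively compact in $\ell^1$. Every limit point as $\lambda\to0$ has branching ratio exactly one and a tail of order $t^{-\alpha}$ at all times.

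## III. SELF-ORGANIZATION OF THE BRANCHING RATIO

### A. Derivation of the probability that a request is answered

Introduce the forward and backward centered sums
$$S_k=\sum_{i=1}^{k}(A_i^x-x\rho),\qquad S'_k=\sum_{i=0}^{k-1}(A^x_{-i}-x\rho).$$
For the stack rule we set $x=1$, so that $A^x=A$.

For the priority rule we use Loynes's argument [17]. If $c<x\rho$, the ergodic theorem gives $W_k=\infty$. If $c>x\rho$, the supremum defining $W_0$ is attained at some finite $j$, and then $W_{-j}=0$. Free days therefore have positive probability, hence positive frequency by ergodicity, and $\mathcal T<\infty$ almost surely.

For the stack rule, fix $c$. Let $\beta=\rho-c$ be the time deficit, and put
$$V_k=S_k+\beta k,\qquad w_t=\mathbb E\Big[V_t-\min_{0\le k\le t}V_k\Big].$$
We have $\mathcal T>t$ exactly when $y<\min_{1\le k\le t}V_k$, and this inequality implies $y<A_1$. Hence
$$\rho\Pr\{\mathcal T>t\mid c\}=\mathbb E\Big[\min_{1\le k\le t}V_k\Big]^+=\mathbb E\Big[\min_{1\le k\le t}V_k-\min_{0\le k\le t}V_k\Big]=w_t-w_{t-1},$$
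where the last step uses stationarity. The same telescoping of running extrema is used in Ref. [15].

Put $v_t=w_t-t\beta^+$ and $b=|\beta|$. By stationarity,
$$v_t=\mathbb E\max_{0\le k\le t}(S'_k-bk)\quad(\beta\le0),\qquad v_t=\mathbb E\max_{0\le k\le t}(-S_k-bk)\quad(\beta>0).\tag{5}$$
The $L^1$ ergodic theorem gives $v_t=o(t)$. The nonincreasing sequence $w_t-w_{t-1}$ thus tends to $\beta^+$. It follows that $\Pr\{\mathcal T=\infty\mid c\}=\beta^+/\rho$ and
$$\rho\Pr\{t<\mathcal T<\infty\mid c\}=v_t-v_{t-1}.\tag{6}$$
In particular, the increments of $v_t$ are nonnegative and nonincreasing.

For both rules, $\Pr\{\mathcal T<\infty\}=\Pi(\rho)$ depends on the kernel only through the load:
$$\Pi(\rho)=\Pr\{c>x\rho\}\quad\text{(priority)},\qquad \Pi(\rho)=\mathbb E\min\{1,c/\rho\}\quad\text{(stack)}.$$

### B. The load equation

Summing (2) gives
$$\frac\lambda\rho+m\Pi(\rho)=1.\tag{7}$$
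The function $\Pi$ is continuous and decreases strictly from 1 to 0. Equation (7) therefore has a unique root $\rho(\lambda)$. As $\lambda\downarrow0$, this root decreases to the solution $\rho_*$ of $m\Pi(\rho_*)=1$, which is positive because $m>1$. Hence
$$\rho_*\le\rho\le\rho(1),\qquad \varepsilon=\lambda/\rho\asymp\lambda,\qquad Q_\infty=1-n/m .$$
This proves part (i), apart from existence.

Since $\rho$ lies inside the support of $\psi$, the time deficits have a positive density at zero. This regularity is postulated in Ref. [8]. Here it holds without any adaptation by the individuals.

We call a kernel *admissible* if its total mass is $1-\lambda/\rho(\lambda)$. Every stationary state is admissible.

### C. Approach to the critical load under the stack rule

For the stack rule, (7) is also reached dynamically. Start with no task before day 1. The law of the flow up to day $k$ determines the probability that a request sent on a day $s\le k$ is answered on day $k$. This defines the mean-field evolution recursively. Let $\rho_k=\mathbb EA_k$ and $\Lambda(t)=\rho_1+\dots+\rho_t$.

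**Proposition 1.** *For the stack rule with $\mathbb Ec<\infty$, one has $\Lambda(t)/t\to\rho(\lambda)$. The fraction $1-\lambda t/\Lambda(t)$ of triggered tasks therefore tends to $n$.*

*Proof.* Let $A(t)=A_1+\dots+A_t$. Each unit of work in the population carries on average $m$ requests, which are answered as that unit is cleared. The work done by day $t$ is $\min_{0\le s\le t}[A(s)+c(t-s)]$. Thus
$$\Lambda(t+1)=\lambda(t+1)+m\,\mathbb E\min_{0\le s\le t}\,[A(s)+c(t-s)],\tag{8}$$
and $\lambda\le\rho_k\le\bar\rho:=\lambda+m\mathbb Ec$.

On each day, at most a fraction $\theta=1-\lambda/\bar\rho$ of the mean flow is triggered. By induction on $J$, the generations $J,J+1,\dots$ contribute at most $\theta^J\rho_k$ to the mean on day $k$. The earlier generations contribute to $A(t)$ a compound Poisson variable with variance at most $C_Jt$. Hence $\mathbb E|A(t)-\Lambda(t)|=o(t)$. Since $A$ is nondecreasing and $\Lambda$ is Lipschitz, comparison on a finite grid gives $\mathbb E\max_{s\le t}|A(s)-\Lambda(s)|=o(t)$.

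We may therefore replace $A$ by $\Lambda$ in (8), with an error $o(t)$. The upper and lower limits $\ell_\pm$ of $\Lambda(t)/t$ then satisfy
$$\ell_+\le\lambda+m\,\mathbb E\min\{\ell_+,c\},\qquad \ell_-\ge\lambda+m\,\mathbb E\min\{\ell_-,c\}.$$
Dividing by $\ell_\pm$ and comparing with (7) gives $\ell_+\le\rho(\lambda)\le\ell_-$. ∎

## IV. RELATION BETWEEN WAITING TIMES AND LOAD FLUCTUATIONS

In this section $\varphi$ is any admissible kernel. Let
$$g(t)=\sigma(t)/t$$
be the standard deviation of the load averaged over $t$ days. We prove the following relation.

**Proposition 2.** *For every admissible kernel and every $t\ge1$,*
$$C^{-1}\min\{1,g(t)\}^p\le F(t)\le C\,g(t)^p.\tag{9}$$

The difficulty lies in the lower bound. Near criticality, the variance could be carried by rare giant cascades that most requests never meet. We first exclude this at every scale where $g(t)\le1$.

### A. Moments of the load

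Let $r=\sum_{i\ge0}\varphi^{*i}$. Then $\sum_jr_j=1/\varepsilon$ and $U(t)=\sum_{j<t}r_j$. For a function $\xi$ on $\mathbb Z$, put
$$\Phi\xi(j)=\sum_i\varphi_i\,\xi(j+i),\qquad R\xi(j)=\sum_ir_i\,\xi(j+i).$$
Let $f$ be the indicator of $\{1,\dots,t\}$, and let $h=Rf=f+\Phi h$.

**Lemma 1.** *One has $\sigma(t)\asymp\|h\|_2$. For every rank $x$,*
$$x^2\sigma(t)^2\le\mathbb ES_t^2\le\sigma(t)^2,\qquad \mathbb ES_t^4\le C\sigma(t)^4\,[1+g(t)^2].\tag{10}$$

*Proof.* Let $Z_j$ be the work brought on days $1,\dots,t$ by the family of a task received on day $j$. Put $M_\ell(j)=\mathbb EZ_j^\ell$, so that $M_1=h$. For $\ell\le4$, the sum $\sum_jM_\ell(j)$ is at most $t$ times the $\ell$-th moment of the total work of a subcritical family, and is finite.

We have $Z_j=\eta f(j)+X_1+\dots+X_\nu$, where the $X_i$ are independent and $m\,\mathbb EX_i^\ell=\Phi M_\ell(j)$. Therefore $B_\ell:=M_\ell-\Phi M_\ell\ge0$ and $M_\ell=RB_\ell$. The sum $A_1+\dots+A_t$ is compound Poisson, with cumulants
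$$\kappa_\ell=\lambda\sum_jM_\ell(j)=\rho\sum_jB_\ell(j).$$
Expanding the square gives
$$B_2=\mathbb E\eta^2\,f+2f\,\Phi h+\frac{\mathbb E\nu(\nu-1)}{m^2}(\Phi h)^2\asymp h^2,$$
because $\mathbb E\nu(\nu-1)\ge m(m-1)>0$. This proves $\sigma(t)\asymp\|h\|_2$. Expanding the third and fourth powers, and using $f\le h$, $h^2\le M_2$ and $\Phi M_\ell\le M_\ell$, gives
$$B_3\le C\,hM_2,\qquad B_4\le C\,(hM_3+M_2^2).$$

Let $u$ be the uniform distribution on $\{-t,\dots,t\}$. Since $f\le3\,u*f$ and $R$ commutes with convolutions, we have $h\le3\,u*h$. Jensen's inequality then gives $h^2\le9\,u*h^2$. Also, $(2t+1)u$ is bounded by a sum of three translates of $f$. By Young's inequality,
$$\|u*R\xi\|_2\le\|Ru\|_2\|\xi\|_1\le\frac2t\,\|h\|_2\|\xi\|_1 .$$
Applying this twice, we obtain
$$\|M_2\|_2\le C\|u*R(h^2)\|_2\le C\|h\|_2^3/t,$$
$$\sum hM_3\le3\sum h\,(u*M_3)\le C\|h\|_2\,\|u*R(hM_2)\|_2\le\frac Ct\|h\|_2^3\|M_2\|_2 .$$
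Hence $\kappa_4\le C\|h\|_2^6/t^2\le C\sigma(t)^4g(t)^2$.

Keeping only the tasks with label below $x$ decreases every $Z_j$, and so decreases every cumulant. Since a fourth central moment equals $\kappa_4+3\kappa_2^2$, this gives the upper bounds in (10). The lower bound follows from Jensen's inequality on averaging over the labels. ∎

Since $\|h\|_\infty\le1/\varepsilon$ and $\|h\|_1=t/\varepsilon$, the lemma implies
$$g(t)\le\frac{C}{\lambda\sqrt t}.\tag{11}$$
It also implies $\sigma(1)\ge1/C$, because $h\ge f$.

We use three standard inequalities.

* Increasing functionals of a Poisson process are associated, meaning that any two increasing functions of them have nonnegative covariance (Harris–FKG; see [18], Theorem 20.4). This applies to $(A^x_k)$, through the Poisson process of families.
* For centered, square-integrable, associated variables with partial sums $S_k$, one has $\mathbb E(\max_{1\le k\le t}S_k)^2\le\mathbb ES_t^2$ [19].
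* For a stationary sequence $Y_i\ge0$, one has $\|\sup_l(Y_1+\dots+Y_l)/l\|_{L^2}\le2\|Y_1\|_{L^2}$ (the dominated ergodic theorem [20]).

By the first, $\sigma^2$ is superadditive, and in particular nondecreasing. By Minkowski's inequality, $\sigma$ is subadditive. So for integers $K\ge1$,
$$K^{-1/2}g(t)\le g(Kt)\le g(t).\tag{12}$$
The second inequality, applied with both signs and in both time directions, gives
$$\mathbb E\max_{k\le t}S_k^2\le2\sigma(t)^2,\qquad \mathbb E\max_{k\le t}(S'_k)^2\le2\sigma(t)^2.\tag{13}$$

Fix $x_0>0$ with $\Pr\{x\ge x_0\}\ge1/2$, and let $Y=\max_{k\le t}\max\{|S_k|,|S'_k|\}$.

**Lemma 2.** *There are constants $\delta>0$ and $K\in\mathbb N$ such that, whenever $g(t)\le1$ and $x\ge x_0$, the event*
$$\mathcal E=\{S'_{Kt}\ge Y+\sigma(t)\}$$
*has probability at least $\delta$.*

*Proof.* For any integer $K$, put $X=S'_{Kt}/\sigma(Kt)$. By (10) and (12), $X$ is centered, $x_0^2\le\mathbb EX^2\le1$ and $\mathbb EX^4\le C$. Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ bounds $\mathbb EX^+=\mathbb E|X|/2$ from below. The Paley–Zygmund inequality for $X^+$ then gives $\Pr\{X\ge2\delta\}\ge2\delta$, with $\delta$ independent of $K$.

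By (13), $\Pr\{Y>2\delta^{-1/2}\sigma(t)\}\le\delta$. Since $\sigma(Kt)\ge\sqrt K\sigma(t)$, it suffices to choose $K$ with $2\delta\sqrt K\ge1+2\delta^{-1/2}$. ∎

It is enough to prove the lower bound in (9) when $g(t)\le1$. Indeed, if $g(t)>1$, then by (11) there is a first $i$ with $g(2^it)\le1$. By (12), $g(2^it)>2^{-1/2}$, and $F(t)\ge F(2^it)$.

### B. Derivation of (9) for the priority rule

*Upper bound.* Cut the past into blocks of $t$ days. Let $Y_i$ be the largest absolute backward partial sum of the centered work within block $i$. For $j\ge t$ and $l=\lceil j/t\rceil$,
$$\frac{S'_j}{j}\le\frac2t\cdot\frac{Y_1+\dots+Y_l}{l}.$$
By (13) and the dominated ergodic theorem, $\mathbb E[\sup_{j\ge t}S'_j/j]^+\le4\sqrt2\,g(t)$. Since $c$ is independent of the flow and of $x$, and has a bounded density,
$$\Pr\Big\{0<c-x\rho<\sup_{j\ge t}S'_j/j\Big\}\le Cg(t).\tag{14}$$

Suppose that $c>x\rho$ and that none of the days $1,\dots,t$ is free. The last free day before $t$ is then $t-j$ for some $j\ge t$, and the outranking work received during the following $j$ days exceeds $cj$. By stationarity and (14), this event has probability at most $Cg(t)$.

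Now let $I$ be the geometric number of free days needed to overcome procrastination, and condition on $I=i\le t$. If $t<\mathcal T<\infty$, then $c>x\rho$ and fewer than $i$ of the days $1,\dots,t$ are free. One of $i$ disjoint intervals of length $s=\lfloor t/i\rfloor$ therefore contains no free day. This has probability at most $Ci\,g(s)\le2Ci^2g(t)$. A bound of the same form holds trivially for $i>t$, since $tg(t)\ge\sigma(1)$. As $\mathbb EI^2<\infty$, we obtain $F(t)\le Cg(t)$.

*Lower bound.* Let $g(t)\le1$, $x\ge x_0$ and $c=x\rho+b$, with $0<b<g(t)/(K+1)$. On $\mathcal E$, for every $1\le k\le t$,
$$W_k\ge S'_{Kt}+S_k-b(Kt+k)\ge\sigma(t)-b(K+1)t>0 .$$
Thus $t<\mathcal T<\infty$ almost surely on $\mathcal E$. The density $\psi$ is bounded below on $[x_0\rho_*,\rho(1)+1]$, so integration over $b$ gives $F(t)\ge g(t)/C$.

### C. Derivation of (9) for the stack rule

*Upper bound.* For $t=1$, use $F\le1$ and $\sigma(1)\ge1/C$. For $t\ge2$, put $s=\lfloor t/2\rfloor$. The increments of $v$ are nonincreasing and the maxima in (5) are nonnegative. Hence, for either sign of $\beta$,
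$$v_t-v_{t-1}\le\frac{v_t-v_s}{t-s}\le\frac{\mathbb E(Y-bs)^+}{t-s}.$$
Integrate (6) against $\psi$ and use $\int_0^\infty(Y-bs)^+db=Y^2/2s$. By (13),
$$F(t)\le C\,\frac{\mathbb EY^2}{s(t-s)}\le Cg(t)^2 .$$

*Lower bound.* Let $g(t)\le1$ and $c=\rho+b$, with $0<b<g(t)/2K$. The difference
$$\max_{0\le k\le Kt}(S'_k-bk)-\max_{0\le k\le t}(S'_k-bk)$$
is always nonnegative. On $\mathcal E$ it is at least $S'_{Kt}-bKt-Y\ge\sigma(t)/2$. Therefore
$$v_t-v_{t-1}\ge\frac{v_{Kt}-v_t}{Kt}\ge\frac{\delta\,g(t)}{2K}.$$
Integrating (6) over this range of $b$ gives $F(t)\ge g(t)^2/C$. This completes the proof of Proposition 2. ∎

## V. SELECTION OF THE EXPONENTS

### A. Existence of a stationary state

Fix $\lambda$. The admissible kernels form a nonempty closed convex subset of $\ell^1$. By (7), the map $\Theta(\varphi)_j=m\Pr\{\mathcal T=j\}$ sends this set into itself. By (9) and (11), the tail of $\Theta(\varphi)$ beyond $t$ is at most $C(\lambda^2t)^{-p/2}$. The image of $\Theta$ is therefore relatively compact.

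We check that $\Theta$ is continuous. Given admissible $\varphi$ and $\varphi'$, use the same spontaneous tasks, sizes, labels and numbers of requests in both flows, and couple the two delays of each request maximally. The flows then share a subflow generated by $\min(\varphi,\varphi')$, whose mean is
$$\frac{\lambda}{\varepsilon+\|\varphi-\varphi'\|_1/2}.$$
This tends to $\rho$ as $\varphi'\to\varphi$. On any finite set of days, the two flows thus agree with probability tending to one, and their difference tends to zero in $L^1$.

For the stack rule, $Q(t)=\rho^{-1}\mathbb E[\min_{1\le k\le t}V_k]^+$ is consequently continuous in $\varphi$. For the priority rule, restrict the supremum defining $W_k$ to $j\le J$. By (14) and (11), the probability that $c>x\rho$ and that this restriction changes the set of free days in $\{1,\dots,t\}$ is at most $Ct/(\lambda\sqrt J)$, uniformly in $\varphi$. So $F(t)$ is a uniform limit of continuous functions of $\varphi$.

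Each coordinate of $\Theta$ is thus continuous, and the uniform tail bound gives continuity in $\ell^1$. Schauder's theorem provides a fixed point. This completes part (i).

### B. Spectral form of the load fluctuations

Let $\hat\varphi(\omega)=\sum_j\varphi_je^{ij\omega}$, and define on $[-\pi,\pi]$
$$\mu(d\omega)=\frac{d\omega}{2\pi\,|1-\hat\varphi(\omega)|^2},\qquad G(t)=\mu\big([-\pi/t,\pi/t]\big).$$
We claim that
$$G(t)\asymp g(t)^2.\tag{15}$$
The Fourier coefficients of $\mu$ are $\gamma_k=\sum_jr_jr_{j+k}\ge0$, and
$$\|h\|_2^2=\sum_{|k|<t}(t-|k|)\gamma_k=\int\frac{\sin^2(t\omega/2)}{\sin^2(\omega/2)}\,\mu(d\omega).$$
The integrand is at least $4t^2/\pi^2$ for $|\omega|\le\pi/t$, which bounds $G(t)$ from above by $C\|h\|_2^2/t^2$.

Conversely, the triangle function $(1-t|\omega|/\pi)^+$ has nonnegative Fourier coefficients, and these are at least $2/(\pi^2t)$ for $|k|<t$. Integrating it against $\mu$ gives
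$$G(t)\ge\frac{2}{\pi^2t}\sum_{|k|<t}\gamma_k\ge\frac{2\|h\|_2^2}{\pi^2t^2}.$$
Lemma 1 now yields (15).

### C. Derivation of the upper bound by a maximum principle

From now on $\varphi$ is a stationary state, so that $F(t)=\sum_{j>t}\varphi_j$. An irregular kernel could have resonances, at which $|1-\hat\varphi(\omega)|$ is much smaller than $F$ at times of order $1/|\omega|$. We avoid them by working only at the scale where the desired bound is worst.

By (9) and (11),
$$0<F(t)\le C(\lambda^2t)^{-p/2}.\tag{16}$$
Since $\alpha<p/2$, the sequence $t^\alpha F(t)$ attains its maximum at some integer $s\ge1$. Put $a=F(s)\in(0,1)$. Then
$$F(Ls)\le aL^{-\alpha}\qquad\text{for all integers }L\ge1.\tag{17}$$

*The kernel has mass at scale $s$.* As $\alpha\ge1/4$, (17) gives $\sum_{s<j\le16s}\varphi_j\ge a/2$. We use $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ for $|\vartheta|\le\pi$. For $|\omega|\le\pi/(16s)$, this yields
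$$|1-\hat\varphi(\omega)|\ge\sum_j\varphi_j(1-\cos j\omega)\ge\frac{a\,s^2\omega^2}{\pi^2}.\tag{18}$$

*The spectrum has mass at frequencies of order $1/s$.* By (15), (12) and the upper bound in (9), there is a constant $\delta_1\in(0,1]$ with
$$G(16s)\ge\delta_1a^{2/p}.$$
By (15), the lower bound in (9) and (17),
$$\min\{1,G(Ls)\}\le C\,a^{2/p}L^{-2\alpha/p}.$$
Choose a constant integer $L>16$ for which the right side is at most $\delta_1a^{2/p}/2$. This number is less than one, so it bounds $G(Ls)$ itself. Hence
$$\mu\Big\{\frac{\pi}{Ls}<|\omega|\le\frac{\pi}{16s}\Big\}\ge\frac{\delta_1}{2}\,a^{2/p}.$$

On this band, (18) gives $|1-\hat\varphi|\ge a/L^2$. Its $\mu$-measure is therefore at most $L^4/(16sa^2)$. Comparing the two estimates, we find
$$a^{2+2/p}\le C/s .$$
Since $2+2/p=1/\alpha$, this says that $s^\alpha F(s)\le C$. By the choice of $s$,
$$F(t)\le Ct^{-\alpha}\qquad\text{for all }t\ge1.\tag{19}$$
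Inequalities (16) and (19) are the upper bound in (3).

### D. Derivation of the lower bound and of the response functions

We use the truncated-mean estimate of renewal theory [21]. Let $\tau_1,\tau_2,\dots$ be independent, equal to $j$ with probability $\varphi_j$ and to $\infty$ with probability $\varepsilon$. By (19),
$$e(t):=\frac{\mathbb E\min\{\tau_1,t\}}{t}=\varepsilon+\frac1t\sum_{k=0}^{t-1}F(k)\le C(\lambda+t^{-\alpha}).$$
Markov's inequality for the truncated steps gives $\Pr\{\tau_1+\dots+\tau_i\ge t\}\le i\,e(t)$. Consequently
$$U(t)=\sum_{i\ge0}\Pr\{\tau_1+\dots+\tau_i<t\}\ge\sum_{i\ge0}[1-i\,e(t)]^+\ge\frac1{2e(t)}\ge\frac1C\min\{t^\alpha,\lambda^{-1}\}.\tag{20}$$
For the window $\{1,\dots,2t\}$, we have $h(j)\ge U(t)$ for $1\le j\le t$. Lemma 1 then gives
$$\sigma(t)\ge\tfrac12\sigma(2t)\ge\sqrt t\,U(t)/C.\tag{21}$$
Insert (20) and (21) into (9). Since $p(1/2-\alpha)=\alpha$,
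$$F(t)\ge\frac1C\Big[t^{-1/2}\min\{t^\alpha,\lambda^{-1}\}\Big]^p=\frac1C\min\{t^{-\alpha},(\lambda^2t)^{-p/2}\}.$$
This proves part (ii).

By (9) and (19), there is a constant integer $t_0$ with $g(t_0)\le1$. Then (12) gives $g(t)\le g(1)\le\sqrt{t_0}$ for all $t$. Thus (9) becomes $F(t)\asymp g(t)^p$, and the estimate for $\sigma$ in (4) follows from (3). The estimate for $U$ follows from it, together with (20) and (21).

Finally, consider the priority rule. Attach an independent procrastination coin to every day $k\in\mathbb Z$, and call a day *good* if it is free and the coin says to answer. By stationarity, $\Pr\{\mathcal T=j\}$ is the probability that day 0 is good and the preceding $j-1$ days are not. Hence $\varphi_j$ is nonincreasing, and for every integer $L\ge2$,
$$\frac{F(t)-F(Lt)}{Lt}\le\varphi_t\le\frac{2F(\lfloor t/2\rfloor)}{t}.$$
By (3), $F(\lfloor t/2\rfloor)\le CF(t)$, and $F(Lt)\le F(t)/2$ for a large constant $L$. Therefore $\varphi_t\asymp F(t)/t$. This completes the proof of the theorem. ∎

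## VI. CONCLUDING REMARKS

Two effects found in Ref. [8] for isolated individuals take on new roles in a population. The plateau of tasks that are never completed absorbs the excess of requests and holds the branching ratio near one. The diversity of time deficits converts load fluctuations into long waits. Long waits in turn spread out the cascades and reduce the fluctuations. The exponents $1/4$ and $1/3$ express the balance between these last two effects. Within our assumptions, they do not depend on the laws of capacities, sizes, ranks and numbers of requests, nor on procrastination under the priority rule.

Equations (3) and (4) are integrated forms of the three exponents $1+\alpha$, $1-\alpha$ and $1-2\alpha$ of Ref. [3]. For the stack rule these equal $4/3$, $2/3$ and $1/3$. The value $\alpha=1/3$ is compatible with the estimates of Refs. [4,5], although we have not calibrated the model on those data. The theorem also gives a relation that could be tested separately: the anomalous regime ends at a time of order $(1-n)^{-1/\alpha}$.

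The results have definite limits. They concern the mean-field model, in which requests cost no time and are sent when a task is received, not when it is completed. The estimates hold up to constant factors, so bounded log-periodic corrections are not excluded. Proposition 1 gives convergence of the time-averaged load for the stack rule only. We have not proved that the stationary state is unique, or that the full dynamics converges to one. The theorem shows that all stationary states share the same load, branching ratio and exponents.
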